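# The Limits of Extrapolation in the Difference of Convex Functions Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Many accelerated versions of DCA (Difference of Convex functions Algorithm) leave the DCA step intact and only move the point at which it is taken. We show that no deterministic scheme of this kind reaches Nesterov's rate. Let the objective be convex, and let both DC components have curvature between $\mu$ and $L=\kappa\mu$. For every $\kappa>1$ there is $p<2$ such that $N$ DCA steps, taken at arbitrary points and assisted by function values, leave a worst-case error of order at least $N^{-p}$. The hard problem has one fixed decomposition, and every subproblem is solved exactly. We then show that the best exponent is $1+\Theta(\kappa^{-1/2})$, using an explicit extrapolation with long memory. Finally, the rate $O(N^{-2})$ is attainable if and only if the method may look inside the DCA step, for instance by reading the dual iterate, in a positive fraction of its iterations.

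## 1 Introduction

Consider the standard DC program

$$\min_{x\in\mathbb R^n}\{F(x):=G(x)-H(x)\},\tag{1}$$

whose components $G$ and $H$ are proper, lower semicontinuous and convex. When $H$ is differentiable and $G$ is strongly convex, an iteration of DCA [Pham Dinh and Le Thi, 1997] applies the map

$$T(v)=\operatorname*{argmin}_x\{G(x)-\langle\nabla H(v),x\rangle\}.\tag{2}$$

If $F$ happens to be convex, this is a Bregman proximal step, and $N$ iterations give an error $O(1/N)$ [Chen and Teboulle, 1993].

In [Phan *et al.*, 2018], the authors proposed Accelerated DCA (*ADCA*), which applies $T$ at Nesterov's extrapolated point whenever a test on recent values of $F$ allows it. They observed large speedups, although the rates they proved have the same exponents as those of DCA. Their choice of extrapolation was motivated by the $O(1/N^2)$ rate of FISTA [Beck and Teboulle, 2009], which is *ADCA* without the test for one particular decomposition. The same rate is available when $H$ is quadratic [Güler, 1992]. But *ADCA* is defined for every decomposition, and this raises a basic question: can extrapolation give Nesterov's rate to DCA in general?

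The question is not limited to one rule. Boosted DCA [Aragón Artacho *et al.*, 2018], Anderson mixing [Anderson, 1965] and SQUAREM [Varadhan and Roland, 2008] also use only a fixed-point map and, possibly, objective values.

**Contributions.** Suppose that $F$ is convex and that $H$ has curvature between $\mu$ and $L=\kappa\mu$. Let $R$ be the distance from the initial point to a minimizer.

Firstly, we answer the question in the negative for all deterministic methods. For every $\kappa>1$ there is $p<2$, with $p\le1+12/\sqrt\kappa$, such that $N$ evaluations of $T$ can leave an error $\Omega(LR^2N^{-p})$. This holds even when $G$ obeys the same curvature bounds as $H$. An arbitrarily small departure from quadratic components is thus enough to lose Nesterov's exponent. This is our main result.

Secondly, we show that the dependence on $\kappa$ has the right order. An explicit extrapolation attains every exponent below $1+\frac2\pi\arctan\kappa^{-1/2}$.

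Finally, we determine how often the DCA step must be opened to recover Nesterov's rate. If a method may also evaluate the gradients of $G$, $H$ or $G^*$ a total of $K\le N$ times, the lower bound becomes $\Omega(LR^2K^{p-2}N^{-p})$. The rate $O(1/N^2)$ therefore requires $K=\Omega(N)$, and a known scheme shows that this suffices.

Earlier lower bounds do not settle the question. Those in [Abbaszadehpeivasti *et al.*, 2021; Gratton and Toint, 2026] concern DCA itself. In [Dragomir *et al.*, 2022], the rate $1/N$ is proved optimal for Bregman gradient methods with unrestricted kernels. That model gives access to gradients, and acceleration is possible in it once the condition number of the kernel is bounded.

The closest work concerns relative errors, since $T$ is a Euclidean proximal step with relative error at most $(\kappa-1)/(\kappa+1)$. Upper bounds for gradient methods with relative errors appear in [Kornilov *et al.*, 2023; Tyurin *et al.*, 2026]. At a fixed error level, they do not improve on the order $1/N$. In [Vasin and Gasnikov, 2026], a quadratic objective with a linear error is used to show that any fixed relative error rules out the rate $O(1/N^2)$. See also [Knyazev and Lashuk, 2007] on conjugate gradients with a changing preconditioner.

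Such lower bounds let an adversary choose the errors freely, whereas DCA is much more rigid. Its errors are increments of one gradient field, so they telescope along trajectories and must be compatible with a single potential. Linear examples are also unavailable. For smooth, strongly convex components, the Jacobian $(\nabla^2G)^{-1}\nabla^2H$ of $T$ has real spectrum, so an affine DCA map is accelerated by Chebyshev extrapolation. Our main task is to construct one nonquadratic, well-conditioned $H$ that hides the descent directions at all time scales.

Section 2 defines the methods under study and proves the lower bound. Section 3 presents the extrapolation with long memory, Section 4 treats methods that read the dual iterates, and Section 5 concludes.

## 2 Extrapolation Methods for Standard DC Program

We first fix some notation. For $0<\mu\le L$, let $\mathcal C(\mu,L)$ be the set of differentiable functions $f$ such that $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. If $f\in\mathcal C(\mu,L)$, then its conjugate $f^*$ lies in $\mathcal C(1/L,1/\mu)$ and $\nabla f^*=(\nabla f)^{-1}$.

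We call (1) *admissible* if $H\in\mathcal C(\mu,L)$ and $F$ is convex with a minimizer $x^*$. We write $\kappa=L/\mu$, $F^*=F(x^*)$ and $R=\|x^0-x^*\|$.

An *$(N,K,M)$-method* is a deterministic procedure that receives $x^0,\mu,L,R$ and makes, in any order:

- at most $N$ *DCA calls*, each returning $T(v)$;
- at most $K$ *open calls*, each returning a subgradient of $G$, $H$ or $G^*$;
- at most $M$ *value calls*, each returning the values of $G$ and $H$.

It then outputs a point $\hat x$. Each query point, and the output, may be any function of the previous answers. An open call to $G^*$ solves the DCA subproblem with an arbitrary linear term. An *extrapolation method* is one with $K=0$. In particular, *ADCA* is an extrapolation method for every momentum sequence and every length of its nonmonotone test.

**Theorem 1.** *For every $\kappa>1$ there are $c>0$ and $p<\min\{2,\,1+12/\sqrt\kappa\}$ with the following property. Let $L/\mu=\kappa$, $R>0$, $1\le K\le N$ and $n\ge M+N/c$, and put*

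$$\lambda=\frac{cL}{K^{2-p}N^p}.$$

*For every $(N,K,M)$-method there is an admissible program on $\mathbb R^n$, with $G,H\in\mathcal C(\mu,L)$ and $\|x^0-x^*\|=R$, for which the following statements hold.*

(i) $F(\hat x)-F^*\ge\lambda R^2$.

(ii) *$F(\hat x)-F^*\ge\frac15(F(x^0)-F^*)$, although $\|\nabla F(x)\|^2\ge\lambda(F(x)-F^*)$ whenever $F(x)\le F(x^0)$.*

**Remark 1.** *The case $K=1$ includes all extrapolation methods. By (ii), under a Łojasiewicz inequality with exponent $1/2$ and constant $\lambda$, they need $\Omega((L/\lambda)^{1/p})$ steps to reduce the error by a fixed factor. The usual square-root improvement is impossible.*

The proof is organized around a family of trees, with one coordinate per node. The objective can be decreased efficiently by moving the root coordinates. Its gradient has components on those coordinates, but $H$ will cancel them, so each DCA call reveals only one new node. Canceling at all nodes simultaneously would make $H$ badly conditioned. We arrange that, at any point, the cancellation is switched on for at most one child of each node.

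The staggered maximum and the choice of rotations below follow [Nemirovski and Yudin, 1983], and the smoothing follows [Guzmán and Nemirovski, 2015]. The new part is the construction of $H$ and the tree structure that supports it.

### 2.1 The Objective Function

Fix integers $m\ge2$ and $J\ge1$, and take $4K$ complete $m$-ary trees of height $J$. Number their nodes $1,\dots,d$, tree after tree, in post-order: first the subtrees of the children, from left to right, and then the node itself.

Let $h(i)$ be the height of node $i$, with leaves at height zero. The subtree of $i$ is an interval of at most $2m^{h(i)}$ integers ending at $i$. Descendants and ancestors are always proper, and roots have no siblings. Put $V_t=\operatorname{span}(e_1,\dots,e_t)\subset\mathbb R^d$.

Let $(Py)_i$ be the sum of $y_j$ over the children $j$ of $i$. For $q\ge0$ and $b>0$ with $q\sqrt m<1$ and $r:=q+b<1$, define

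$$S=\sum_{k\ge1}bq^{k-1}P^k,\qquad p_0=1+\frac{\log(1/r^2)}{\log m}.$$

The matrix $S$ is strictly lower triangular, with entries in $[0,1]$. Since $\|P\|\le\sqrt m$, we have $\|S\|\le b\sqrt m/(1-q\sqrt m)$.

Call a diagonal matrix $U$ *sparse* if its entries lie in $[0,1]$ and no two siblings both have nonzero entries.

**Lemma 1.** *For every $\kappa>1$ one can choose $m,q,b$ and constants $\beta_+,\beta_-$ such that $p_0<\min\{2,1+12/\sqrt\kappa\}$, $(\beta_+\beta_-)^2<\kappa$, and*

$$\|I-US\|\le\beta_+,\qquad\|(I-US)^{-1}\|\le\beta_-$$

*for all $J,K$ and all sparse $U$.*

*Proof.* Each row and column of $PU$ has at most one nonzero entry, so $\|PU\|\le1$.

*Case 1: $\kappa\ge144$.* Take $m=2$, $q=0$ and $b=r=1-3.5/\sqrt\kappa$. From $(US)^k=U(SU)^{k-1}S$ we obtain $\|(US)^k\|\le\sqrt2\,r^k$. We may therefore take $\beta_+=1+\sqrt2$ and $\beta_-=\sqrt2/(1-r)$, whose product is less than $\sqrt\kappa$.

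The convex function $s\mapsto-2\log_2(1-3.5s)$ vanishes at $0$. It is less than $1$ at $s=1/12$, because $(17/24)^2>1/2$. Hence $p_0-1<12/\sqrt\kappa\le1$.

*Case 2: $\kappa<144$.* Let $1/\delta$ be a large integer, and take $m=\delta^{-2}$, $q=\delta(1-\delta)$ and $b=2\delta^2$. We have $P^k(P^\top)^k=m^k\Pi_k$, where $\Pi_k$ is the coordinate projection onto nodes of height at least $k$. Also $\|UP^l\Pi_kU\|\le m^{(l-1)/2}$ for $l\ge1$. Expanding $USS^\top U$ gives

$$\|US\|^2\le\frac{b^2m}{1-q^2m}\Big(1+\frac{2q}{1-q\sqrt m}\Big)=\frac{4\delta(3-2\delta)}{2-\delta}\le6\delta.$$

Thus $\beta_+=1+\sqrt{6\delta}$ and $\beta_-=(1-\sqrt{6\delta})^{-1}$ work for small $\delta$. Moreover, $p_0=2-\log(1+\delta)/\log(1/\delta)<2$. □

Fix these parameters. We will choose a small $\varepsilon>0$, and then a large $C_0$, both depending only on $\kappa$. Constants in $O(\cdot)$ depend only on $m,q,b$. Constants denoted by $C$ may also depend on $\varepsilon$, but not on $C_0$, $J$ or $K$.

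Since $I-S=(I-rP)(I-qP)^{-1}$, we have

$$a_i:=(I-S)^{-1}e_i=e_i+\sum_{k\ge1}br^{k-1}P^ke_i.$$

This vector is supported on $i$ and its ancestors, and $\|a_i\|\le\|a_i\|_1\le\Lambda:=1+b/(1-r)$. Set

$$\Delta=C_0\sqrt J,\qquad c_i=\Delta\sum_{j\ge i}m^{h(j)},$$

$$F_0(x)=\max\Big\{0,\ \max_i\big(c_i-\langle a_i,x\rangle\big)\Big\},\qquad F(x)=\min_z\Big\{F_0(z)+\frac\varepsilon2\|z-x\|^2\Big\}.\tag{3}$$

The function $F$ is convex and nonnegative, its gradient is $\varepsilon$-Lipschitz, and $F_0-\Lambda^2/(2\varepsilon)\le F\le F_0$.

The minimizing point $z$ in (3) satisfies $\nabla F(x)\in\partial F_0(z)$ and $\|z-x\|\le\Lambda/\varepsilon$. Hence

$$-\nabla F(x)=\sum_j\theta_ja_j,\qquad\theta_j\ge0,\qquad\sum_j\theta_j\le1,\tag{4}$$

where $\theta_j>0$ only if the $j$th affine piece attains the maximum at $z$. We say that $j$ is *active at $x$* if $\theta_j>0$. Comparing pieces $i$ and $j$ at $z$, and taking $C_0\ge4\Lambda^2/\varepsilon$, gives

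$$j\text{ active at }x,\ \ i<j\quad\Longrightarrow\quad\langle a_i-a_j,x\rangle\ge c_i-c_j-\frac{2\Lambda^2}\varepsilon\ge\frac\Delta2m^{h(i)}.\tag{5}$$

### 2.2 The DC Decomposition

We construct $H^*$ as a sum of squares, one for each node. The next lemma provides these terms. Its proof uses the regularized distance of [Lieberman, 1985].

It also uses two facts about the uncentered Hardy–Littlewood maximal operator $\mathcal M$ on $\mathbb R$. For nonzero $f\in L^1$, we have $|\{\mathcal Mf>s\}|\le2\|f\|_1/s$. Moreover, the mean oscillation of $\log\mathcal Mf$ over any interval is bounded by an absolute constant [Coifman and Rochberg, 1980]. Here mean oscillation is the average absolute deviation from the average.

**Lemma 2.** *Let $\varepsilon$ be sufficiently small and $W>0$. Let $E,E'\subset\mathbb R$ be finite unions of compact intervals, each union having measure at most $\frac12\varepsilon^2e^{-1/\varepsilon}W$. There are functions $\nu:\mathbb R^3\to\mathbb R$ and $\Theta:\mathbb R^3\times\mathbb R\to\mathbb R$ with the following properties.*

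(i) *$\nu(\xi)=\sigma(\xi_1)\chi(\xi_2)\psi(\xi_3)$. The Lipschitz function $\sigma$ has slope one almost everywhere on $E$, with $\sigma(0)=0$ and $|\sigma|\le\varepsilon^2W$. The functions $\chi,\psi$ are $(1/W)$-Lipschitz with values in $[0,1]$. Moreover, $\chi(W)=1$, $\psi=1$ on $[6W,\infty)$, and $\psi$ is constant on every interval of $E'$.*

(ii) *$\Theta(\xi,s)=0$ exactly when $s=\nu(\xi)$. The function $\frac12\Theta^2$ has a Lipschitz gradient, and $\nabla(\frac12\Theta^2-\frac12s^2)=O(\varepsilon W)$.*

(iii) *Where $\Theta\ne0$, it is smooth and satisfies*

$$\nabla\Theta=(-u,0,0,1)+O(\varepsilon),\qquad\Theta\nabla^2\Theta=O(\varepsilon).$$

*Here $u=u(\xi,s)\in[0,1]$, and $u=0$ unless $\xi_2<3W<\xi_3$.*

*Proof.* Put $\varphi=\max\{0,1+\varepsilon\log\mathcal M1_E\}$, or $\varphi=0$ if $E$ is null. Then $0\le\varphi\le1$, and $\varphi=1$ almost everywhere on $E$. The two facts above show that $\int\varphi\le\varepsilon^2W$ and that $\varphi$ has mean oscillation $O(\varepsilon)$.

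Let $\sigma(s)=\int_0^s\varphi$. Let $\chi$ equal $1$ on $(-\infty,W]$, equal $0$ on $[2W,\infty)$, and be affine in between. Let $\psi$ be the distribution function of the uniform probability on $[4W,6W]\setminus E'$, a set of measure at least $W$. This proves (i).

We claim that $\nabla\nu$ has mean oscillation $O(\varepsilon)$ on every axis-parallel cube. Its last two components are bounded by $\varepsilon^2$, and its first is $\varphi\chi\psi$. On a cube of side at most $\varepsilon W$, the factor $\chi\psi$ varies by $O(\varepsilon)$. On a larger cube, the average of $\varphi$ is at most $\varepsilon$. The claim follows.

Take an even smooth probability density $\varrho$ supported in $[-1,1]^3$, and put

$$\tilde\nu(\xi,\tau)=\int\nu(\xi+\tau z)\varrho(z)\,dz.$$

For $\tau\ne0$, differentiating an integral $\int f(\xi+\tau z)k(z)\,dz$ in $\xi$ or $\tau$ replaces $k$ by $-\nabla k/\tau$ or $-\operatorname{div}(zk)/\tau$. These kernels have mean zero, as does $z\varrho(z)$. Applying this observation to $\nu$ and $\nabla\nu$ gives

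$$\partial_\tau\tilde\nu=O(\varepsilon),\qquad\tau\nabla^2\tilde\nu=O(\varepsilon),\qquad\tau\nabla\tilde\nu=O(\varepsilon^2W),\tag{6}$$

where $\nabla$ acts on all four variables.

The continuous function $\tau\mapsto\tau+\tilde\nu(\xi,\tau)$ thus has slope $1+O(\varepsilon)$. Define $\Theta$ by

$$s=\Theta+\tilde\nu(\xi,\Theta).$$

Then $\Theta$ is Lipschitz, vanishes exactly when $s=\nu(\xi)$, and is smooth elsewhere. Implicit differentiation gives

$$\nabla\Theta=\frac{(-\nabla_\xi\tilde\nu,\,1)}{1+\partial_\tau\tilde\nu}.$$

A second differentiation and (6) give $\Theta\nabla^2\Theta=O(\varepsilon)$.

The gradient of $\frac12\Theta^2$ is continuous, vanishes on the closed set $\{\Theta=0\}$, and has bounded derivative off that set. It is therefore Lipschitz. The remaining estimate in (ii) follows from (6) and $|\Theta-s|\le\varepsilon^2W$.

Finally, take $u=\partial_{\xi_1}\tilde\nu(\xi,\Theta)$ if $|\Theta|\le W$, and $u=0$ otherwise. In the second case, this derivative is $O(\varepsilon^2)$ by (6). In the first case, it averages $\varphi\chi\psi$ over a cube of half-side at most $W$. It then lies in $[0,1]$ and vanishes unless $\xi_2<3W<\xi_3$. □

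Let $I_i$ consist of $i$ and the subtrees of its later siblings. Define

$$W_i=4\Lambda\varepsilon^{-2}e^{1/\varepsilon}m^{h(i)},\qquad\omega_i(y)=\Big(W_i^2+\sum_{j\in I_i}\big(|y_j|/\sqrt J-W_i\big)_+^2\Big)^{1/2}.$$

Let $i^-$ be the sibling immediately preceding $i$. If there is none, we interpret $\omega_{i^-}$ as the constant $6W_i$.

For each node, take a pair $(\nu_i,\Theta_i)$ from Lemma 2 with $W=W_i$. The sets $E,E'$ will be chosen later. Put

$$\xi_i(y)=\big((Sy)_i,\ \omega_i(y),\ \omega_{i^-}(y)\big),\qquad\Phi_t(y)=\frac12\sum_{i\le t}\Theta_i(\xi_i(y),y_i)^2\quad(y\in V_t).$$

Let $H_t$ be the conjugate of $\Phi_t$ on $V_t$. It depends only on the first $t$ pairs. Our decomposition is

$$H=H_d,\qquad G=F+H.$$

The *lift* $\bar y\in\mathbb R^d$ of a point $y\in V_t$ is defined by $\bar y_i=y_i$ for $i\le t$ and, successively,

$$\bar y_i=\nu_i\big((S\bar y)_i,\ \omega_i(y),\ \omega_{i^-}(y)\big)\qquad(i>t).\tag{7}$$

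**Lemma 3.** *For sufficiently small $\varepsilon$, the following statements hold for every choice of the pairs.*

(i) *$\Phi_t\in\mathcal C(\mu_0,L_0)$ on $V_t$, where $\mu_0=\beta_-^{-2}-O(\varepsilon)$ and $L_0=\beta_+^2+O(\varepsilon)$.*

(ii) *If $x\in V_t$, then $H(x)=H_t(x)$, and $\nabla H(x)$ is the lift of $\nabla H_t(x)$.*

(iii) *Suppose that $t$ is a descendant of $i$ and that $i^-$ exists. Let $x\in V_t$ and $y=\nabla H_t(x)$. If $\omega_{i^-}(y)<6W_i$, then $|x_j|\le C\sqrt J\,m^{h(i)}$ for $i^-\le j\le t$.*

*Proof.* (i) The function $\omega_i$ has a Lipschitz gradient, and almost everywhere

$$\langle\nabla\omega_i,z\rangle^2\le\frac{\|z_{I_i}\|^2}J,\qquad|\nabla^2\omega_i[z,z]|\le\frac{\|z_{I_i}\|^2}{JW_i}.$$

For $i\le t$, the function $y_i-\nu_i(\xi_i(y))$ is strictly increasing in $y_i$, so its zero set in $V_t$ is null. By Lemma 2 and the chain rule, at almost every $y$ the second derivative of the $i$th term of $\Phi_t$ in a direction $z\in V_t$ is

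$$\big(z_i-u_i(Sz)_i\big)^2+O(\varepsilon)\Big(z_i^2+(Sz)_i^2+\frac{\|z_{I_i}\|^2+\|z_{I_{i^-}}\|^2}J\Big).$$

The term with $I_{i^-}$ is absent if $i^-$ does not exist. Every index belongs to at most $m(J+1)$ of the sets $I_i$. Summation therefore gives

$$\nabla^2\Phi_t(y)[z,z]=\sum_{i\le t}\big((I-US)z\big)_i^2+O(\varepsilon)\|z\|^2,$$

where $U=\operatorname{diag}(u_1,\dots,u_t,0,\dots,0)$.

This matrix is sparse. Indeed, if siblings $i<j$ had $u_i,u_j\ne0$, Lemma 2(iii) would give $\omega_i(y)<3W_i<\omega_{j^-}(y)$. That is impossible, because $I_{j^-}\subset I_i$ and $W_{j^-}=W_i$.

Since $I-US$ is lower triangular, its leading $t\times t$ block satisfies both bounds of Lemma 1. As $\nabla\Phi_t$ is locally Lipschitz, the resulting Hessian bounds prove (i).

(ii) Let $y=\nabla H_t(x)$. If $i>t$ and $i\in I_j$, then $|\bar y_i|\le\varepsilon^2W_i<\sqrt J\,W_j$. Hence lifting changes neither the value nor the gradient of any $\omega_j$, and these gradients lie in $V_t$.

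By (7), each term of $\Phi_d$ with index greater than $t$ vanishes at $\bar y$, together with its gradient. Each other term has the same value and gradient at $\bar y$ as at $y$, and its gradient lies in $V_t$. Thus

$$\Phi_d(\bar y)=\Phi_t(y),\qquad\nabla\Phi_d(\bar y)=\nabla\Phi_t(y)=x.$$

It follows that $\nabla H(x)=\bar y$ and $H(x)=\langle x,\bar y\rangle-\Phi_d(\bar y)=H_t(x)$.

(iii) Let $i^-\le j\le t$. Then $j\in I_{i^-}$, so $|y_j|<7\sqrt J\,W_i$. Since $x=\nabla\Phi_t(y)$, Lemma 2(ii) gives $|x_j-y_j|=O(\sum_lW_l)$. The sum runs over nodes $l\le t$ such that $l=j$ or $\partial_j\xi_l(y)\ne0$.

Each such $l$ is $j$, an ancestor of $j$, or a sibling of one of these. There are thus at most $m$ of each height. If $(Sy)_l$ depends on $y_j$, then $l$ is an ancestor of $j$, and $l\le t$ forces $h(l)<h(i)$. If $h(l)\ge h(i)+3$, then $|y_j|<\sqrt J\,W_l$, so neither $\omega_l$ nor $\omega_{l^-}$ has a nonzero $j$th derivative. Only heights at most $h(i)+2$ contribute, and the sum is $O(W_i)$. □

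We now fix $\varepsilon$ so small that $\mu_0>0$ and $L_0(1/\mu_0+\varepsilon)\le\kappa$. Lemma 1 makes this possible. Then

$$G,H\in\mathcal C(1/L_0,\ \kappa/L_0).\tag{8}$$

### 2.3 Lower Bound Analysis

The next lemma shows that the pairs can be chosen so that each DCA call reveals only one coordinate.

**Lemma 4.** *Let $C_0$ be sufficiently large, and let points $v^t\in V_{t-1}$, $t=1,\dots,d$, be presented one at a time. One can choose $(\nu_t,\Theta_t)$ and $x^t\in V_t$, using only $v^1,\dots,v^t$, so that the final decomposition satisfies $T(v^t)=x^t$ for every $t$.*

*Proof.* Once the first $t$ pairs are chosen, set

$$y^t=\nabla H_t(v^t),\qquad x^t=\operatorname*{argmin}_{x\in V_t}\{F(x)+H_t(x)-\langle y^t,x\rangle\},\qquad z^t=\nabla H_t(x^t).$$

Write $g^t=-\nabla F(x^t)$. By optimality, $z^t-y^t$ is the projection of $g^t$ onto $V_t$. Hence $\|z^t-y^t\|\le\Lambda$ and $\|x^t-v^t\|\le L_0\Lambda$.

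For $j>t$ we have $\langle a_t-a_j,x^t\rangle=x^t_t-v^t_t\le L_0\Lambda<\Delta/2$. By (5), no such $j$ is active at $x^t$. Since $(I-S)g^t$ is the vector of weights in (4),

$$(Sg^t)_i=g^t_i\qquad(i>t).\tag{9}$$

We will arrange that the lifts from $V_t$ satisfy

$$\bar z^t_i-\bar y^t_i=g^t_i\qquad\text{for all }i,t.\tag{10}$$

For $i\le t$ this is the optimality condition above.

Suppose that the pairs before $i$ have been chosen and that (10) holds in all coordinates before $i$. For $t<i$, the numbers $(S\bar z^t)_i$ and $(S\bar y^t)_i$ are already determined. By (9), their difference is $g^t_i$.

Let $E$ be the union, over descendants $t$ of $i$, of the intervals joining these two numbers. Let $E'$ be the corresponding union of intervals joining $\omega_{i^-}(y^t)$ and $\omega_{i^-}(z^t)$. Each interval has length at most $\Lambda$, so

$$|E|,\ |E'|\le2\Lambda m^{h(i)}=\tfrac12\varepsilon^2e^{-1/\varepsilon}W_i.$$

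Choose $(\nu_i,\Theta_i)$ by Lemma 2 with these sets. We check (10) for each $t<i$.

*Case 1: $t$ is not a descendant of $i$.* The entire subtree of $i$ then comes after $t$. Since $\sigma(0)=0$ at every node, both lifts vanish on this subtree. It contains no node active at $x^t$, so $g^t_i=0$ as well.

*Case 2: $t$ is a descendant of $i$.* All nodes of $I_i$ come after $t$, so $\omega_i(y^t)=\omega_i(z^t)=W_i$. By (7), Lemma 2(i) and the choice of $E,E'$,

$$\bar z^t_i-\bar y^t_i=\psi_i\big(\omega_{i^-}(z^t)\big)\,g^t_i.$$

It remains to show that $\omega_{i^-}(z^t)\ge6W_i$ when $g^t_i\ne0$. This holds by convention if $i^-$ does not exist. Otherwise, $g^t_i\ne0$ means that a descendant $j$ of $i$ is active at $x^t$. If $\omega_{i^-}(z^t)<6W_i$, then (5) and Lemma 3(iii) give

$$\frac{C_0\sqrt J}2\,m^{h(i)}\le\langle a_{i^-}-a_j,x^t\rangle\le2\Lambda C\sqrt J\,m^{h(i)}.$$

This is false for large $C_0$, which completes the induction.

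By Lemma 3(ii), equation (10) says that $\nabla H(x^t)-\nabla H(v^t)=-\nabla F(x^t)$. Equivalently, $\nabla G(x^t)=\nabla H(v^t)$. □

*Proof of Theorem 1.* Choose $p$ strictly between $p_0$ and $\min\{2,1+12/\sqrt\kappa\}$. Let $J\ge1$ be the least integer with $m^J\ge N/K$. Then $m^J\le mN/K$ and $d\le8mN$. We have $c_1=4K\Delta(J+1)m^J$. Define

$$x^*=\frac{c_1}{br^{J-1}}\sum_{i\text{ a root}}e_i.$$

For every $i$ we have $\langle a_i,x^*\rangle\ge c_1$, so $F(x^*)=F^*=0$. By translating and by scaling the variable and the functions, we may assume that $x^0=0$, $\mu=1/L_0$ and $R=\|x^*\|$.

*Answering the calls.* Say that $t$ nodes are revealed when $t$ stages of Lemma 4 have been carried out. Suppose for now that the next query then lies in $V_t$. A DCA call is answered by one more stage. A value call is answered by Lemma 3(ii) and reveals no node.

Consider an open call at $v\in V_t$. Let $j$ be the first node of the first tree with no revealed node. We reveal everything through the root of that tree, presenting the point $0$ at the additional stages. This uses at most two trees.

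To see that the answer is now determined, note that $\Phi_d$ is a sum of functions of separate trees, each with zero gradient at the origin. The same is true of $H$. Let $x=v$ or $x=\nabla G^*(v)$. The part of $x$ on nodes $j,\dots,d$ has norm at most $L_0\Lambda$. For $x=v$ it is zero. For $x=\nabla G^*(v)$, use $\nabla H(x)=v-\nabla F(x)$.

By (5), for large $C_0$ no node after $j$ is active at $x$. Therefore $\nabla F(x)$, $x$ and $\nabla H(x)$ all vanish on the unrevealed trees. The answer is supported on the revealed trees and depends only on the functions already chosen there.

*Arbitrary queries.* Let $n\ge M+(8m+3)N$. We choose the orthonormal columns of a matrix $Q\in\mathbb R^{n\times d}$ one at a time. When node $t$ is revealed, its column is chosen orthogonal to the earlier columns and to all points submitted so far, including the current one. After the method stops, we complete the stages with the point $0$, and choose the remaining columns orthogonal to $\hat x$ as well. There is enough room, since at most $N+K+M+1$ points are submitted.

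Use the components

$$\tilde G(x)=G(Q^\top x)+\frac\mu2\|x-QQ^\top x\|^2,\qquad\tilde H(x)=H(Q^\top x)+\frac\mu2\|x-QQ^\top x\|^2.$$

They belong to $\mathcal C(\mu,L)$ by (8). Their difference is $F(Q^\top x)$, which is minimized at $Qx^*$, and their DCA map is

$$\tilde T(v)=v-QQ^\top v+QT(Q^\top v).$$

If $v$ is submitted when $t$ nodes are revealed, then $Q^\top v\in V_t$. Values and gradients split in the same way as $\tilde T$. Every answer thus uses only columns already chosen, and is exact for the final program. Since the method is deterministic, it follows this same run on that program.

*The error.* Each tree has at least $N/K$ nodes. When the method stops, the revealed nodes therefore lie in the first $3K$ trees. Using the first node of the next tree in (3), we obtain

$$F(Q^\top\hat x)\ge\frac{c_1}4-\frac{\Lambda^2}{2\varepsilon}\ge\frac{c_1}5\ge\frac{F(0)}5.$$

Since $r^2/m=m^{-p_0}$ and $\Delta=C_0\sqrt J$,

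$$\lambda_0:=\frac{c_1}{\|x^*\|^2}=\frac{b^2r^{2J-2}}{16K^2\Delta(J+1)m^J}\ge\frac{c'}{K^2m^{pJ}}\ge\frac{c''}{K^{2-p}N^p},$$

where $c',c''>0$ depend only on $\kappa$. This proves (i) and the first part of (ii).

Finally, let $F(x)\le F(0)\le c_1$, and let $z$ be the minimizing point in (3). If $F_0(z)>0$, the weights in (4) sum to one. Then $\langle-\nabla F(x),x^*\rangle\ge c_1$, so $\|\nabla F(x)\|^2\ge\lambda_0c_1\ge\lambda_0F(x)$. If $F_0(z)=0$, then $\|\nabla F(x)\|^2=2\varepsilon F(x)\ge\lambda_0F(x)$, because $\lambda_0\le1/c_1\le\varepsilon$. Taking $c$ small enough completes the proof. □

**Remark 2.** *After an arbitrarily small enlargement of $[\mu,L]$, the component $H$ can be taken of class $C^\infty$. The run depends on its values and gradients at finitely many points. One can mollify $H$ and restore these data by adding bump functions of arbitrarily small $C^2$ norm, keeping $F$ unchanged.*

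## 3 Fractional DCA for Admissible Programs

We now show that extrapolation always gains a power of $N$, of the order allowed by Theorem 1. DCA and Nesterov's method discretize equations of order one and two. We use an intermediate order $1+\gamma$, through a Grünwald–Letnikov difference. Fractional derivatives have been used in gradient methods before, for example in [Hai and Rosenfeld, 2019].

Put $\eta=(L-\mu)/(L+\mu)$ and $w_k=\binom{k+3}4$.

**Algorithm 1** Fractional DCA for solving (1)

> **Initialization:** Choose $x^0$ and $0<\gamma<\frac2\pi\arctan\kappa^{-1/2}$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Compute $\displaystyle v^k=x^0-\sum_{j=1}^{k-1}(-1)^j\binom{1+\gamma}j\frac{w_{k-j}}{w_k}(x^{k-j}-x^0)$.
> 2. Compute $x^k=T(v^k)$.

The condition on $\gamma$ means that $0<\gamma<1/2$ and $\cos\pi\gamma>\eta$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every admissible program and every $N\ge1$, Algorithm 1 satisfies*

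$$F(x^N)-F^*\le\frac{CLR^2}{(\cos\pi\gamma-\eta)\,N^{1+\gamma}}.$$

The proof uses a multiplier of the type introduced in [Zames and Falb, 1968], together with the following form of an inequality from [Kato, 1961].

**Lemma 5.** *Let $Z$ be a contraction on a real Hilbert space, $D=I-Z$ and $0<\gamma<1/2$. Define powers of $D$ by the binomial series. For every $y$ there is $Y\ge0$ such that*

$$\|D^\gamma y\|\le Y,\qquad\|(D^*)^\gamma y\|\le Y,\qquad\langle D^\gamma y,(D^*)^\gamma y\rangle\ge Y^2\cos\pi\gamma.$$

*Proof.* Complexify the space. By [Sz.-Nagy, 1953], there is a unitary operator $\mathcal U$ on a larger space such that $Z^j$ is the compression of $\mathcal U^j$ for every $j\ge0$. Put $Y=\|(I-\mathcal U)^\gamma y\|$. The two norm bounds follow by compression and normality. The inner product equals $\operatorname{Re}\langle(I-\mathcal U)^{2\gamma}y,y\rangle$. Since $|\arg(1-z)^{2\gamma}|\le\pi\gamma$ on the unit circle, the spectral theorem gives the last bound. □

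*Proof of Theorem 2.* Scale $G$ and $H$ so that $L+\mu=2$. Put $d^k=v^k-x^k$ and $g^k=\nabla H(v^k)-\nabla H(x^k)$. Optimality in (2) and the curvature bounds give

$$g^k\in\partial F(x^k),\qquad\|g^k-d^k\|\le\eta\|d^k\|.\tag{11}$$

Equip sequences indexed by $1,\dots,N$ with the inner product $\sum_kw_k\langle x^k,y^k\rangle$. Define $(Zx)^k=\tau_kx^{k-1}$, where $\tau_k=w_{k-1}/w_k=(k-1)/(k+3)$. Its adjoint is $(Z^*y)^k=y^{k+1}$, with $y^{N+1}=0$. Since the weights increase, $Z$ is a contraction. With $D=I-Z$, Algorithm 1 reads $d=-D^{1+\gamma}(x-x^0)$.

Let $u=x-x^*$ and $y=-Du$. Let $s$ be the image under $D^{1+\gamma}$ of the constant sequence $x^0-x^*$. Then $d=D^\gamma y+s$. With $\Gamma=(D^*)^\gamma D$, Lemma 5 and (11) give

$$-\langle g,\Gamma u\rangle=\langle g,(D^*)^\gamma y\rangle\ge(\cos\pi\gamma-\eta)Y^2-2\|s\|Y\ge-\frac{\|s\|^2}{\cos\pi\gamma-\eta}.\tag{12}$$

Write $(1-z)^\gamma=1-\sum_{j\ge1}\alpha_jz^j$. The numbers $\alpha_j$ are positive, decrease, and sum to one. We have

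$$(\Gamma u)^k=u^k-\tau_ku^{k-1}-\sum_{j=1}^{N-k}\alpha_j\big(u^{k+j}-\tau_{k+j}u^{k+j-1}\big).$$

The off-diagonal entries of $\Gamma$ are therefore nonpositive. Its row sums are nonnegative, because $\tau_k$ increases and is less than one. Thus $(\Gamma u)^k$ is a nonnegative combination of $x^k-x^*$ and the vectors $x^k-x^i$.

Put $f_k=F(x^k)-F^*$. Convexity gives $\langle g^k,(\Gamma u)^k\rangle\ge(\Gamma f)_k$, and hence

$$\langle g,\Gamma u\rangle\ge\langle\mathbf 1,\Gamma f\rangle=\langle D^*D^\gamma\mathbf 1,f\rangle.\tag{13}$$

Let $w_k^{(\beta)}=\prod_{i=1}^{k-1}(1+\beta/i)$, so that $w_k=w_k^{(4)}$. The generating function of this sequence is $z(1-z)^{-1-\beta}$. It follows that $(D^\beta\mathbf 1)_k=w_k^{(4-\beta)}/w_k$. In particular, $D^\gamma\mathbf 1$ is positive and decreasing, so the right side of (13) is at least $w_N^{(4-\gamma)}f_N$.

Uniformly for $0\le\beta\le4$, the number $w_k^{(\beta)}$ is comparable to $k^\beta$. Therefore

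$$\|s\|^2=R^2\sum_{k=1}^N\frac{(w_k^{(3-\gamma)})^2}{w_k}\le CR^2N^{3-2\gamma}.$$

Combining this with (12) and (13), and dividing by $w_N^{(4-\gamma)}$, proves the theorem. □

Let $p^*(\kappa)$ be the supremum of the exponents $p$ for which extrapolation methods guarantee an error $O(LR^2N^{-p})$ on all admissible programs. The constant may depend on $\kappa$ and $p$. The number of value calls may also depend on $N$. Neither may depend on the dimension. Theorems 1 and 2 give the following.

**Corollary 1.** *For every $\kappa>1$, we have $p^*(\kappa)<2$ and*

$$\frac2\pi\arctan\frac1{\sqrt\kappa}\ \le\ p^*(\kappa)-1\ \le\ \frac{12}{\sqrt\kappa}.$$

*In particular, no exponent larger than that of DCA is attainable for all $\kappa$, even with a constant depending arbitrarily on $\kappa$.*

## 4 Acceleration with the Dual Iterates

The obstruction disappears when a method reads the subgradient $g^k$ in (11). The next scheme is a version of the accelerated hybrid proximal extragradient method of [Monteiro and Svaiter, 2013]. Its analysis is standard, and we include it to complete the comparison.

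**Algorithm 2** DCA with dual correction

> **Initialization:** Choose $x^0$ and set $z^0=x^0$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Compute $v^k=\big((k-1)x^{k-1}+2z^{k-1}\big)/(k+1)$.
> 2. Compute $x^k=T(v^k)$.
> 3. Compute $z^k=z^{k-1}-\frac kL\big(\nabla H(v^k)-\nabla H(x^k)\big)$.

**Proposition 1.** *On every admissible program, Algorithm 2 satisfies $F(x^k)-F^*\le LR^2/(k(k+1))$.*

*Proof.* Put $A_k=k(k+1)/(2L)$, and use $g^k,f_k$ as above, with the term $A_0f_0$ omitted. Cocoercivity of $\nabla H$ gives $\langle g^k,v^k-x^k\rangle\ge\|g^k\|^2/L$. By convexity of $F$,

$$\begin{aligned}A_kf_k-A_{k-1}f_{k-1}&\le A_k\langle g^k,x^k-v^k\rangle+\tfrac kL\langle g^k,z^{k-1}-x^*\rangle\\&\le\tfrac12\|z^{k-1}-x^*\|^2-\tfrac12\|z^k-x^*\|^2.\end{aligned}$$

Summation proves the claim. □

**Corollary 2.** *Fix $\kappa>1$ and a budget $K(N)\le N$ of open calls. A dimension-independent guarantee $O(LR^2/N^2)$ is attainable on admissible programs, with $N$ DCA calls and a dimension-independent number of value calls, if and only if $\liminf_{N\to\infty}K(N)/N>0$.*

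*Proof.* By Theorem 1, such a guarantee forces $(N/\max\{K(N),1\})^{2-p}$ to remain bounded. Conversely, run Algorithm 2 for $\lfloor K(N)/2\rfloor$ iterations. □

## 5 Conclusion

We have shown that Nesterov's rate does not extend to general DC decompositions through extrapolation. This remains true for a convex objective, nearly quadratic components and exact subproblems, whatever deterministic momentum rule, safeguard or line search is used. The best exponent exceeds that of DCA by $\Theta(\kappa^{-1/2})$. Recovering the exponent two requires opening the DCA step in a positive fraction of the iterations.

The lower bound is a worst-case statement in dimension proportional to the number of calls, so it is compatible with the speedups observed for *ADCA* on structured problems. We have not determined the exact value of $p^*(\kappa)$. Our construction also adapts $H$ to the method's queries, and it does not cover randomized methods.

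## References

[Abbaszadehpeivasti *et al.*, 2021] Hadi Abbaszadehpeivasti, Etienne de Klerk, and Moslem Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566, 2021.

[Anderson, 1965] Donald Anderson. Iterative procedures for nonlinear integral equations. *Journal of the ACM*, 12(4):547–560, 1965.

[Aragón Artacho *et al.*, 2018] Francisco Aragón Artacho, Ronan Fleming, and Phan Vuong. Accelerating the DC algorithm for smooth functions. *Mathematical Programming*, 169:95–118, 2018.

[Beck and Teboulle,2009] Amir Beck and Marc Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[Chen and Teboulle, 1993] Gong Chen and Marc Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

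[Coifman and Rochberg, 1980] Ronald Coifman and Richard Rochberg. Another characterization of BMO. *Proceedings of the American Mathematical Society*, 79(2):249–254, 1980.

[Dragomir *et al.*, 2022] Radu-Alexandru Dragomir, Adrien Taylor, Alexandre d'Aspremont, and Jérôme Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 194:41–83, 2022.

[Gratton and Toint, 2026] Serge Gratton and Philippe Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

[Güler, 1992] Osman Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2(4):649–664, 1992.

[Guzmán and Nemirovski, 2015] Cristóbal Guzmán and Arkadi Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.

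[Hai and Rosenfeld, 2019] Pham Viet Hai and Joel Rosenfeld. The gradient descent method from the perspective of fractional calculus. arXiv:1911.08058, 2019.

[Kato, 1961] Tosio Kato. Fractional powers of dissipative operators. *Journal of the Mathematical Society of Japan*, 13(3):246–274, 1961.

[Knyazev and Lashuk, 2007] Andrew Knyazev and Ilya Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29(4):1267–1280, 2007.

[Kornilov *et al.*, 2023] Nikita Kornilov, Mohammad Alkousa, Eduard Gorbunov, Fedor Stonyakin, Pavel Dvurechensky, and Alexander Gasnikov. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.

[Lieberman, 1985] Gary Lieberman. Regularized distance and its applications. *Pacific Journal of Mathematics*, 117(2):329–352, 1985.

[Monteiro and Svaiter, 2013] Renato Monteiro and Benar Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2):1092–1125, 2013.

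[Nemirovski and Yudin, 1983] Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Pham Dinh and Le Thi, 1997] Tao Pham Dinh and Hoai An Le Thi. Convex analysis approach to D.C. programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22(1):289–355, 1997.

[Phan *et al.*, 2018] Duy Nhat Phan, Hoai Minh Le, and Hoai An Le Thi. Accelerated difference of convex functions algorithm and its application to sparse binary logistic regression. In *Proceedings of the Twenty-Seventh International Joint Conference on Artificial Intelligence*, 2018.

[Sz.-Nagy, 1953] Béla Sz.-Nagy. Sur les contractions de l'espace de Hilbert. *Acta Scientiarum Mathematicarum*, 15:87–92, 1953.

[Tyurin *et al.*, 2026] Alexander Tyurin, QuocViet Pham, Valentin Khrulkov, and Ivan Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

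[Varadhan and Roland, 2008] Ravi Varadhan and Christophe Roland. Simple and globally convergent methods for accelerating the convergence of any EM algorithm. *Scandinavian Journal of Statistics*, 35(2):335–353, 2008.

[Vasin and Gasnikov, 2026] Artem Vasin and Alexander Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[Zames and Falb, 1968] George Zames and Peter Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1):89–108, 1968.
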